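# The Price of Unbounded Losses in Private Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally Robust Optimization (DRO) gives extra weight to records with large loss, while Differential Privacy (DP) limits the influence of every record. For nonconvex DRO with a fixed $\psi$-divergence penalty $\lambda$, Xu et al. obtain gradient norm $\widetilde O(A^{2/3})$, where $A=\sqrt{d\log(1/\delta)}/(n\varepsilon)$. Their exponent does not depend on the divergence, but their losses must be bounded.

We show that boundedness cannot be removed, and we determine the rates that hold without it. For KL divergence and nonnegative, smooth, $G$-Lipschitz losses of initial value at most $\Delta$, the minimax gradient norm is $(1+o(1))\,G\Delta/(\lambda\log(1/A))$. For losses of growth order $q$ and the Cressie–Read divergence of order $1<k<3$, it is $\Theta(A^{(k-1)/(kq)})$. At $k=3$ the same formula holds up to a logarithm. Both results hold whenever $d\ge\log(1/\delta)$, and the lower bounds apply to all $(\varepsilon,\delta)$-DP algorithms. For the Hellinger and Burg divergences, the minimax error does not even tend to zero.

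## 1. Introduction

DRO protects a model against distribution shift by letting an adversary reweight the training set at a cost measured by a divergence. The adversary favors records that the model fits badly. When the data are sensitive, DP must hide the influence of those same records.

Xu et al. [1] reconcile the two requirements for losses with values in $[0,U]$. Their DP Recursive-SPIDER and DP Double-SPIDER attain the rate $\widetilde O(A^{2/3})$ known for private Empirical Risk Minimization (ERM) [2], and the divergence enters only through constants. However, the logistic and squared losses are unbounded, and the non-private theory behind these methods was designed to avoid a bound on the loss [3, 4]. It is therefore natural to ask whether the private guarantee extends in the same way.

It does not. We keep the losses nonnegative and bound them only at the initial point. A private algorithm cannot learn from a group of about $An$ records. The loss of such a group can start small and grow like $\|x\|^q$ as the model $x$ moves. The group takes control of the robust gradient at distance
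$$R\asymp\big[(\psi^*)^{-1}(1/A)\big]^{1/q}.$$
Up to that distance, the other records can keep the slope at order $1/R$. We prove that no private algorithm avoids both obstacles. For a broad family of divergences, a variance-reduced method whose path has length $R$ attains error $O(1/R)$.

Our contributions are as follows.

1. **The exact constant for KL divergence.** The optimal error for Lipschitz losses is asymptotic to $G\Delta/(\lambda\log(1/A))$. This holds as soon as $U\ge\lambda\log(1/A)$. It follows that the best possible coefficient in the KL guarantee of [1] is $e^{2U/(3\lambda)}$, up to powers of $U$.
2. **A lower bound for general $\psi$-divergence.** The error is $\Omega(1/R)$, with no smoothness assumption on $\psi$, and even for convex losses. This excludes the exponent $2/3$ for KL, $\chi^2$ and every Cressie–Read order below three.
3. **Matching nonconvex algorithms.** We attain the lower bound up to a constant for KL and for orders $1<k<3$, and up to a logarithm at $k=3$. Under pure DP or in fixed dimension, we attain it up to logarithms for every $k>1$.

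## 2. Related Works

**DRO.** Jin et al. [3] and Zhang et al. [4] find stationary points of penalized DRO with unbounded losses of bounded variance. We use the rescaled dual of [3], as does [1]. The exponent $(k-1)/k$ also appears in non-private statistical lower bounds for DRO [5] and in private mean estimation with $k$ moments [6]. Our problem is empirical, so its error is due to privacy alone.

**DP Nonconvex Optimization.** For smooth Lipschitz ERM, Arora et al. [2] prove an upper bound $O(A^{2/3})$ and a lower bound $\Omega(A)$. Lowy et al. [7] improve the upper bound when $d<n\varepsilon$. Our algorithm adapts the tree-based SPIDER with normalized steps of [2], whose tree goes back to [8]. We change how the noise is divided among the levels and how the path length is chosen.

Our basic hardness lemma is a variant of the fingerprinting method [9, 10], combined with the replication argument of [11]. Related weak-accuracy statements appear in [12]. We prove the version that we need.

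**DP-DRO.** The paper [1] contains no lower bound. The private minimax lower bounds of [13] decay like $1/n$. The closest lower bounds are those of Zhou and Bassily [14] for worst-group risk and of Mansouri [15] for CVaR. They concern excess risk with bounded losses, and their privacy terms also decay like $1/n$.

We share with [14, 15] the idea of placing a hard problem in a high-loss group. In our main constructions, that group has small loss initially. The remaining records force the learner to move to where it matters.

## 3. Preliminaries

### 3.1 Differential Privacy

An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(S)\in E)\le e^\varepsilon\mathbb P(\mathcal A(S')\in E)+\delta$ for all events $E$ and all datasets $S,S'$ that differ in one entry. We use three standard facts.

- **Group privacy** [16]. For datasets that differ in $P$ entries, the inequality holds with parameters $(P\varepsilon,Pe^{P\varepsilon}\delta)$.
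- **Gaussian composition** [17]. Suppose adaptive queries have $\ell_2$-sensitivities at most $s_t$ and receive Gaussian noise of coordinate variance $\sigma_t^2$, with $s_t,\sigma_t$ fixed in advance. The answers are jointly $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-DP, where $\varrho=\sum_t s_t^2/(2\sigma_t^2)$.
- **Exponential mechanism** [16]. Given a score of sensitivity $s$ on a finite set $\mathcal N$, an $\varepsilon$-DP algorithm selects a point whose expected score exceeds the minimum by at most $2s(1+\log|\mathcal N|)/\varepsilon$.

Unless stated otherwise, $n\ge3$, $d\ge2$, $0<\varepsilon\le1$ and $0\le\delta\le n^{-1.1}$. We write
$$A=\frac{\sqrt{d\log(1/\delta)}}{n\varepsilon},\qquad a=\min\Big\{A,\frac d{n\varepsilon}\Big\},\qquad \tilde a=\frac{d\log n}{n\varepsilon}.$$
Thus $a=A$ when $d\ge\log(1/\delta)$.

### 3.2 Distributionally Robust Optimization

We identify each record with its loss $\ell_i:\mathbb R^d\to\mathbb R$. For fixed $\lambda>0$, the objective of [1] is
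$$\mathcal F(x)=\max_{p\ge0,\ \sum_ip_i=1}\ \sum_{i=1}^np_i\ell_i(x)-\frac\lambda n\sum_{i=1}^n\psi(np_i).\tag{1}$$
If the maximizer is unique, then $\nabla\mathcal F=\sum_ip_i\nabla\ell_i$. Otherwise, $\|\nabla\mathcal F\|$ denotes the smallest norm of this sum over all maximizers.

**Definition 1 (Minimax utility).** For a class $\mathcal C$ of losses,
$$\mathfrak M(\mathcal C)=\inf_{\mathcal A\text{ is }(\varepsilon,\delta)\text{-DP}}\ \sup_{S\in\mathcal C^n}\mathbb E\|\nabla\mathcal F(\mathcal A(S))\|.$$

**Assumption 1 (Divergence).** The function $\psi$ is closed, convex and nonnegative. It is finite on $(0,1]$, equals $+\infty$ on $(-\infty,0)$, and satisfies $\psi(1)=0$.

Let $\phi(s)=\sup_u\{su-\psi(u)\}$ be its conjugate. Then $\phi(0)=0$ and $\phi(s)\ge s$. Our rates are governed by
$$H(a)=\sup\{s\ge0:\phi(s)\le1/a\}\ \le\ 1/a.$$

**Assumption 2 (Losses).** Each loss is nonnegative and twice continuously differentiable, and $\ell(0)\le\Delta$. It belongs to one of the following classes.

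- $\mathcal B_U$, for $U\in[\Delta,\infty]$: $\ \|\nabla\ell\|\le G$, $\ \|\nabla^2\ell\|\le L$ and $\ell\le U$.
- $\mathcal C_q$, for $q\ge1$: $\ \|\nabla\ell\|\le G(1+\ell)^{1-1/q}$ and $\|\nabla^2\ell\|\le L(1+\ell)^{1-2/q}$.

The class of [1] is $\mathcal B_U$ with $\Delta=U$, and $\mathcal B_\infty$ removes its upper bound away from the initial point.

Losses in $\mathcal C_q$ grow at most like $\|x\|^q$. With bounded data, $\mathcal C_1\subset\mathcal B_\infty$ contains logistic regression and $\mathcal C_4$ contains phase retrieval. With $G=\sqrt{2L}$, the conditions defining $\mathcal C_2$ hold for every nonnegative $L$-smooth loss.

The next assumption is used only for upper bounds.

**Assumption 3 (Regularity of order $\nu\in(0,1]$).** The conjugate $\phi$ is finite and differentiable. For some $K\ge1$, all $\bar s\ge1$ and all $s,s'\le\bar s$,
$$|\phi'(s)-\phi'(s')|\le K\,\frac{\phi(K\bar s)}{\bar s^{1+\nu}}\,|s-s'|^\nu.$$

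If $\phi'$ is convex, its Lipschitz constant on $(-\infty,\bar s]$ is at most $\phi'(2\bar s)/\bar s\le\phi(3\bar s)/\bar s^2$, so we may take $\nu=1$. This covers KL divergence, for which $\phi(s)=e^s-1$.

The Cressie–Read divergence of order $k$ has $\psi(u)=(u^k-ku+k-1)/(k(k-1))$. For $k>1$, we have $\phi'(s)=(1+(k-1)s)_+^{1/(k-1)}$, which is convex when $k\le2$. When $k>2$, it is Hölder with exponent $\nu=1/(k-1)$, and $\phi(\bar s)\asymp\bar s^{1+\nu}$. The assumption therefore holds with this $\nu$. For $k<1$, the function $\psi$ grows linearly, so $\phi$ is eventually infinite.

Constants $c,C>0$ may change from line to line. They depend only on $\psi,\lambda,G,L,\Delta,q$, which are fixed in all asymptotic statements.

**Table 1.** Rates given by Theorems 2 and 3 when $d\ge\log(1/\delta)$.

| Divergence | Order of $H(A)$ | $\mathfrak M(\mathcal C_q)$ |
|---|---|---|
| Cressie–Read, $k<1$ (Hellinger, Burg) | $1$ | $\Omega(1)$ |
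| KL | $\log(1/A)$ | $\Theta(\log^{-1/q}(1/A))$ |
| $\chi^2$ | $A^{-1/2}$ | $\Theta(A^{1/(2q)})$ |
| Cressie–Read, $1<k<3$ | $A^{-(k-1)/k}$ | $\Theta(A^{(k-1)/(kq)})$ |
| Cressie–Read, $k=3$ | $A^{-2/3}$ | $\widetilde\Theta(A^{2/(3q)})$ |

## 4. DP Dyadic-SPIDER for KL Divergence

Our algorithm acts on a finite sum $\mathcal L=\frac1n\sum_ih_i$ in at most $d+1$ variables. Its steps have total length at most $R$, so the losses are bounded at every point it can visit. It tracks the gradient through differences over dyadic time intervals.

> **Algorithm 1: DP Dyadic-SPIDER**
>
> **Input:** a closed convex set $\mathcal K\ni0$, a radius $R$, a power of two $T\ge2$, a bound $B$ and a nondecreasing modulus $\omega$.
>
> 1. Set $\rho=R/T$ and $\sigma=8\sqrt{\log(1/\delta)}/(n\varepsilon)$.
> 2. For $0\le j<\log_2T$, set $r_j=2^j\rho$ and $M_j=\omega(r_j)\sqrt{R/r_j}$. Let $M=\sum_jM_j$.
> 3. Set $w_0=0$ and $v_0=\nabla\mathcal L(0)+\mathcal N(0,\sigma^2B^2I)$.
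> 4. For $t=1,\dots,T$:
>    - Set $w_t=\Pi_{\mathcal K}(w_{t-1}-\rho v_{t-1}/\|v_{t-1}\|)$.
>    - If $t<T$, let $2^j$ be the largest power of two dividing $t$, and set
>    $$v_t=v_{t-2^j}+\nabla\mathcal L(w_t)-\nabla\mathcal L(w_{t-2^j})+\mathcal N(0,\sigma^2M_jMI).$$
> 5. **Return** a uniformly random iterate among $w_0,\dots,w_{T-1}$.

For KL divergence, $\mathcal F=\lambda\log(\frac1n\sum_ie^{\ell_i/\lambda})$, and we take $h_i=\lambda e^{\ell_i/\lambda}$. Normalized steps use only the direction of the gradient. The inner expectation, which DP Recursive-SPIDER tracks, therefore need not be estimated.

The proofs of the theorems are in the Supplementary Material.

**Theorem 1.** *Consider KL divergence and $\delta>0$.*

*(i) As $A\to0$, uniformly over $U\in[\lambda\log(1/a),\infty]$,*
$$(1-o(1))\,\frac{G\Delta}{\lambda\log(1/a)}\ \le\ \mathfrak M(\mathcal B_U)\ \le\ (1+o(1))\,\frac{G\Delta}{\lambda\log(1/A)}.$$

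*(ii) For every finite $U$, we have $\mathfrak M(\mathcal B_U)\le(\Delta+C)\,(e^{U/\lambda}A)^{2/3}$, where $C$ depends only on $G,L,\lambda$.*

The two sides of (i) agree when $d\ge\log(1/\delta)$. They also agree when $d,\varepsilon$ are fixed and $\delta$ is inverse polynomial in $n$.

**Remark 1.** For KL divergence, the coefficients in the proofs of [1] are at least of order $e^{2U/\lambda}$ for DP Recursive-SPIDER and $e^{U/\lambda}$ for DP Double-SPIDER. Part (ii) with $\Delta=U$ lowers the coefficient to $(U+C)e^{2U/(3\lambda)}$.

Only powers of $U$ can be gained beyond this. Take $\varepsilon=1$, $\delta=n^{-2}$ and $d=\lceil2\log n\rceil$, and choose the largest $n$ for which $\lambda\log(1/A)\le U$. Then $A\asymp e^{-U/\lambda}$ and $\log n=O(U)$, while part (i) with $\Delta=1$ gives error $\Omega(1/U)$.

## 5. DP Dyadic-SPIDER for General Divergences

The lower bound for a general divergence depends only on the growth of its conjugate.

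**Theorem 2.** *Let $\psi$ satisfy Assumption 1 and let $q\ge1$. For all sufficiently small $a$,*
$$\mathfrak M(\mathcal C_q)\ge c\,(1+H(a))^{-1/q}.$$
*This holds even for convex losses. In particular, $\mathfrak M(\mathcal B_\infty)\ge c/(1+H(a))$.*

For the upper bound, we apply Algorithm 1 to the dual functions
$$h_i(x,\eta)=\lambda\phi\Big(\frac{\ell_i(x)-\Gamma\eta}\lambda\Big)+\Gamma\eta,\qquad\mathcal K=\{(x,\eta):\eta\ge0\}.\tag{2}$$
Here $\Gamma$ bounds the loss gradients on the ball of radius $R$.

**Theorem 3.** *Suppose that Assumption 3 also holds, with order $\nu$.*

*(i) Let $\nu>1/2$ and let $A$ be sufficiently small. With $O(A^{-2})$ iterations, Algorithm 1 is $(\varepsilon,\delta)$-DP on $\mathcal C_q$, and its output satisfies*
$$\mathbb E\|\nabla\mathcal F(x)\|\le C\,H(A)^{-1/q}.$$
*For $\nu=1/2$, the bound holds with an extra factor $\log(1/A)$.*

*(ii) Let $\nu>0$ and let $\tilde a$ be sufficiently small. An $\varepsilon$-DP algorithm, which takes time exponential in $d$, has error at most $C\,H(\tilde a)^{-1/q}$ on $\mathcal C_q$. The same bound with $q=1$ holds on $\mathcal B_\infty$.*

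**Remark 2.** For every Cressie–Read order $k>1$, the pure-DP rate on $\mathcal B_\infty$ is $\widetilde\Theta((d/(n\varepsilon))^{(k-1)/k})$. In fixed dimension, this is also the approximate-DP rate. Thus, in fixed dimension, the exponent $2/3$ of [1] survives the removal of the loss bound exactly when $k\ge3$.

**Remark 3.** Theorem 2 uses convex losses, while Theorem 3 allows nonconvex ones. Wherever Table 1 gives a $\Theta$ rate, nonconvexity therefore costs only a constant factor. For $k=3$ and $q=1$, the rate $A^{2/3}$ is optimal up to a logarithm among all $(\varepsilon,\delta)$-DP algorithms.

## 6. Examples

**Logistic regression.** The logarithmic barrier for KL divergence already appears when $d=1$. Let $\ell(x;\xi)=\log(1+e^{-\xi x})$ with $|\xi|\le1$, and let $R=1+\lambda\log n$. Let $S$ consist of $n$ copies of $\xi=1/R$. Obtain $S'$ by changing one record to $\xi=-1$.

On $S$, we have $|\mathcal F'(x)|\ge1/(4R)$ for every $x\le R$. On $S'$ and for $x>R$, the changed record has weight at least $1/2$. Hence $\mathcal F'(x)\ge\frac{e-1}{2(e+1)}>\frac15$ there.

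If a private algorithm run on $S$ returns $x\le R$ with probability at least $1/2$, its error is at least $1/(8R)$. Otherwise, on $S'$ it returns $x>R$ with probability at least $(1/2-\delta)/e$. In both cases its worst-case error is $\Omega(1/\log n)$.

**Bounded variance does not help.** The non-private analysis of [3] assumes a smooth conjugate, Lipschitz and smooth losses, a bounded initial gap and bounded loss variance. These assumptions do not restore the exponent $2/3$ either.

Take the $\chi^2$ divergence, and use the notation of Lemmas 1–3 below with $\gamma=1/2$ and $\beta=\min\{G,L\}/2$. Give $m$ records the losses $a^{-1/2}+\Omega_{z_i}(y)$, and give the others loss zero. Since $m/n\le4a$, the mean squared loss is $O(1)$ at every point. Consequently $0\le\mathcal F\le\frac\lambda n\sum_i\phi(\ell_i/\lambda)=O(1)$.

For small $a$, Lemma 2 with $s=a^{-1/2}/(2\lambda)$ and $\phi(s)\ge s^2/2$ gives the $m$ records total weight $\Omega(\sqrt a)$. By Lemmas 1 and 3, every private algorithm has error $\Omega(\sqrt a)$ on some such dataset.

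## 7. Conclusion

Without a bound on the loss, the divergence determines the rate of private DRO through $(\psi^*)^{-1}(1/A)$. We found this rate for KL and for Cressie–Read orders up to three. For KL with Lipschitz losses, we also found the leading constant.

Some questions remain open under approximate DP in high dimension. We do not match Theorem 2 for orders $k>3$. For Cressie–Read orders $k>1$, we do not match it on the larger class $\mathcal B_\infty$, where our bounds for $\chi^2$ are $\Omega(A^{1/2})$ and $O(A^{2/5})$. We also do not settle whether $2/3$ is the optimal exponent for a fixed finite $U$.

---

# Supplementary Material

## A. Lemmas

### A.1 Tools for the lower bounds

Write $D=d-1$ and $x=(t,y)\in\mathbb R\times\mathbb R^D$. We call the first $m$ records the *minority* and the others the *majority*. For a maximizer $p$ in (1), let $W=\sum_{i\le m}p_i$.

**Lemma 1 (Private algorithms miss the convex hull).** *For each $\gamma\in(0,1)$ there are $c_\gamma,a_\gamma,\kappa\in(0,1/20]$ such that the following holds when $a\le a_\gamma$. There is an integer $m$ with $c_\gamma a\le m/n\le4a$ for which every $(\varepsilon,\delta)$-DP algorithm mapping $z_1,\dots,z_m\in[-1,1]^D$ to $v\in\mathbb R^D$ has an input on which, with probability at least $1-\gamma$,*
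$$\operatorname{dist}(v,\operatorname{conv}\{z_1,\dots,z_m\})\ge\kappa\sqrt D.\tag{3}$$

*Proof.* Let $\tau=\min\{d,\log(1/\delta)\}\ge1$, so that $an=\sqrt{d\tau}/\varepsilon\ge1$. For a constant $\theta\le0.01$ chosen below, set
$$P=\lceil\theta\tau/\varepsilon\rceil,\qquad J=\lceil\theta\sqrt{d/\tau}\rceil,\qquad m=JP.$$
Then $\theta^2an\le m\le4an\le n$.

Give the algorithm $J$ points, each repeated $P$ times. By group privacy, it is $(\varepsilon',\delta')$-DP in these points, where
$$\varepsilon'\le\theta\tau+1,\qquad J\delta'\le e\,m\,\delta^{1-\theta}\le e\,n^{-0.08}.$$
Since $n\ge1/a$, we can make $J\delta'$ as small as we wish by decreasing $a_\gamma$.

*Case $d\le1/\theta$.* Here $J=1$ and $\varepsilon'\le2$. Let $N=\lceil2e^2/\gamma\rceil$. The open balls of radius $\sqrt D/(2N)$ around the points $(j/N)\mathbf 1$, for $1\le j\le N$, are disjoint. On input $0$, one of them has probability at most $1/N$. When its center is the input, it has probability at most $e^2/N+\delta'\le\gamma$. This gives (3) for $\kappa\le1/(2N)$.

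*Case $d>1/\theta$.* Projecting onto the cube cannot increase the distance in (3), so assume $v\in[-1,1]^D$. Draw $\mu$ uniformly from the cube. Given $\mu$, draw $z_1,\dots,z_J\in\{\pm1\}^D$ independently, with independent coordinates and mean $\mu$. Put $u=v/\sqrt D$ and $X=\langle u,\mu\rangle$.

The likelihood $\Lambda_\mu=\prod_{j,l}(1+\mu_lz_{jl})/2$ satisfies
$$(1-\mu_l^2)\,\partial_{\mu_l}\Lambda_\mu=\Lambda_\mu\sum_j(z_{jl}-\mu_l).$$
Multiply by $u_l\tanh X$, integrate by parts in $\mu_l$, and sum over $l$. The boundary terms vanish, and the law of $u$ given the data does not depend on $\mu$. Using $\|u\|\le1$ and $x\tanh x\ge|x|-1$, we obtain
$$\sum_j\mathbb E\big[\tanh(X)\langle u,z_j-\mu\rangle\big]=\mathbb E\Big[2X\tanh X-\operatorname{sech}^2(X)\sum_l(1-\mu_l^2)u_l^2\Big]\ge2\,\mathbb E|X|-3.\tag{4}$$

Now compare with a run in which $z_j$ is replaced by an independent copy. Given $\mu$, the output of that run is independent of $z_j$. Hoeffding's inequality and privacy give
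$$\mathbb P(|\langle u,z_j-\mu\rangle|>r)\le2e^{\varepsilon'-r^2/2}+\delta'.$$
The variable is at most $2\sqrt D$, so integrating its tail gives
$$\mathbb E|\langle u,z_j-\mu\rangle|\le\sqrt{2\varepsilon'}+\sqrt{2\pi}+2\sqrt D\,\delta'\le\sqrt{2\theta\tau}+4+2\sqrt D\,\delta'.$$
Substitute this into (4). Since $J\le\theta\sqrt{d/\tau}+1$, $1\le\tau\le d$ and $\theta d>1$, there is an absolute constant $C$ such that
$$\mathbb E|X|\le C(\sqrt\theta+J\delta')\sqrt D.$$

Each $\langle z_j,\mu\rangle$ is a sum of $D$ independent terms in $[-1,1]$ with mean $1/3$. Except with probability $Je^{-D/72}\le de^{-D/72}$, all these sums are at least $D/6$. Every point $z$ of the hull then satisfies $\langle z,\mu\rangle\ge D/6$. If $v$ is within $\sqrt D/12$ of such a point, then $X\ge\sqrt D/12$.

By Markov's inequality, (3) fails with probability at most
$$de^{-D/72}+12C(\sqrt\theta+J\delta').$$
As $d>1/\theta$, this is at most $\gamma$ once $\theta$ and then $a_\gamma$ are chosen small enough. ∎

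**Lemma 2 (Adversarial weights).** *Let $p$ be any maximizer in (1).*

*(a) If $\ell_i<\ell_j$, then $p_i\le p_j$.*

*(b) Let $s>0$. If $\ell_i-\ell_j>\lambda(s+4\psi(1/4))$ for all $i\le m<j$, then*
$$W\ge\min\Big\{\frac12,\ \frac mn\cdot\frac{\phi(s)}s\Big\}.$$

*Proof.* If (a) failed, exchanging $p_i$ and $p_j$ would increase the objective.

If (b) failed, there would be $i\le m<j$ with $np_i<\phi(s)/s$ and $np_j>1/2$. The right derivative satisfies $\psi'_+(np_i)\le s$. Otherwise $su-\psi(u)\le s\,np_i$ would hold for all $u$, giving $\phi(s)\le s\,np_i$. By convexity, the left derivative at $np_j$ satisfies
$$\psi'_-(np_j)\ge\frac{\psi(np_j)-\psi(1/4)}{np_j-1/4}\ge-4\psi(1/4).$$
Moving mass from $j$ to $i$ therefore increases the objective at rate at least $\ell_i-\ell_j-\lambda(s+4\psi(1/4))>0$, a contradiction. ∎

**Lemma 3 (A periodic loss).** *For $\beta>0$ and $z\in[-1,1]^D$, define*
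$$\Omega_z(y)=2\beta+\frac\beta D\sum_{l=1}^D\big(z_l\cos(\sqrt Dy_l)+\sin(\sqrt Dy_l)\big).$$
*Then $0\le\Omega_z\le4\beta$, and its gradient and Hessian have norm at most $2\beta$. There is a map $y\mapsto v(y)$ such that, whenever $v(y)$ satisfies (3),*
$$\Big\|\sum_{i\le m}p_i\nabla\Omega_{z_i}(y)\Big\|\ge\frac{\beta\kappa}3\,W.$$

*Proof.* The bounds follow by differentiation. Write $\vartheta_l=\sqrt Dy_l$, so that
$$\partial_l\Omega_z=\frac\beta{\sqrt D}(\cos\vartheta_l-z_l\sin\vartheta_l).$$
Set $v_l=\cot\vartheta_l$ if $|\sin\vartheta_l|\ge1/2$, and $v_l=0$ otherwise. In the first case, $|\cos\vartheta_l-z_l\sin\vartheta_l|\ge|v_l-z_l|/2$. In the second, it is at least $(\sqrt3-1)/2\ge|v_l-z_l|/3$. Hence
$$\|\nabla\Omega_z(y)\|\ge\frac{\beta\,\|v-z\|}{3\sqrt D}.$$
The loss is affine in $z$, so the sum in the statement equals $W\nabla\Omega_z(y)$ for some $z$ in the hull. ∎

### A.2 Tools for the upper bounds

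**Lemma 4 (Privacy and descent).** *Suppose that every admissible $h_i$ satisfies*
$$\|\nabla h_i(0)\|\le B,\qquad\|\nabla h_i(w)-\nabla h_i(w')\|\le\omega(\|w-w'\|)$$
*on $\mathcal Z=\{w:\|w\|\le R,\ \operatorname{dist}(w,\mathcal K)\le\rho\}$. Then Algorithm 1 is $(\varepsilon,\delta)$-DP. For $t<T$, the point $w_t^+=w_t-\rho v_t/\|v_t\|$ satisfies*
$$\mathcal L(w_t^+)\le\mathcal L(w_t)-\rho\|\nabla\mathcal L(w_t)\|+\rho E_t,\tag{5}$$
*where $E_t\ge0$ and $\mathbb EE_t\le20A(B+M)+\omega(\rho)$.*

*Proof.* Every step has length at most $\rho$. Thus $w_t$ and $w_t^+$ lie in the convex set $\mathcal Z$, and $\|w_t-w_{t-2^j}\|\le r_j$.

*Privacy.* The first query has sensitivity $2B/n$. At level $j$ there are at most $R/r_j$ queries, each of sensitivity $2\omega(r_j)/n$. Gaussian composition applies with
$$\varrho\le\frac2{n^2\sigma^2}\Big(1+\sum_j\frac{M_j}M\Big)=\frac{\varepsilon^2}{16\log(1/\delta)}.$$
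This gives $(\varepsilon,\delta)$-DP.

*Utility.* Unroll the recursion along the binary expansion of $t$. The error $e_t=v_t-\nabla\mathcal L(w_t)$ is the sum of the initial noise and at most one noise vector from each level. These vectors are independent, so
$$\mathbb E\|e_t\|\le\sigma\sqrt{(d+1)(B^2+M^2)}\le10A(B+M).$$
Moreover,
$$\langle\nabla\mathcal L(w_t),v_t/\|v_t\|\rangle\ge\|v_t\|-\|e_t\|\ge\|\nabla\mathcal L(w_t)\|-2\|e_t\|.$$
Along the step, the gradient changes by at most $\omega(\rho)$. This proves (5) with $E_t=2\|e_t\|+\omega(\rho)$. ∎

**Lemma 5 (Regularity of the dual).** *Let Assumption 3 hold. Given $\bar s\ge1$, set*
$$C_0=(1+\Delta)^{1/q}+G,\qquad R=(\lambda\bar s)^{1/q}/C_0,\qquad\Gamma=G(C_0R)^{q-1},$$
*and suppose $R\ge1$. With $B=C\phi(K\bar s)/R$, the functions (2) have the following properties.*

*(a) On the set $\{\|x\|\le R,\ \eta\ge-1/\Gamma\}$, we have $\|\nabla h_i\|\le B$. For $\mathcal C_q$, the gradient has modulus $\omega(r)=B(r/R)^\nu$ on this set. For $\mathcal B_\infty$, with $q=1$, it has modulus $B(r/R)^\nu+B\min\{r,1\}$.*

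*(b) We have $\mathcal L\ge0$ and $\mathcal L(0)\le\Delta':=\lambda\phi(\Delta/\lambda)$. Also, $\partial_\eta\mathcal L\le0$ whenever $\eta\le0$.*

*(c) If $\|x\|\le R$, then $\|\nabla\mathcal F(x)\|\le\sqrt2\,\|\nabla\mathcal L(x,\eta)\|$.*

*Proof.* Put $\pi_i=\phi'((\ell_i(x)-\Gamma\eta)/\lambda)\ge0$. Then $\nabla h_i=(\pi_i\nabla\ell_i,\ \Gamma(1-\pi_i))$. Note that $\phi'(0)=1$.

(a) We drop the index $i$. The function $N=(1+\ell)^{1/q}\ge1$ is $G$-Lipschitz. On the given set, it follows that $N\le C_0R$ and $\|\nabla\ell\|\le\Gamma$. The argument of $\phi'$ is at most $N^q/\lambda\le\bar s$.

Let $\mu=\phi(K\bar s)/\bar s^{1+\nu}$. We first show that $\mu\ge c$. For $s<0$, the number $\phi'(s)$ maximizes $su-\psi(u)$. Comparison with $u=1/4$ gives $\phi'(s)\le1/4+\psi(1/4)/|s|$. Hence $\phi'(s_0)\le1/2$ at $s_0=-1-4\psi(1/4)$, and Assumption 3 gives $1/2\le K\mu|s_0|^\nu$.

Assumption 3 now yields
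$$1+\pi\le2+K\mu(N^q/\lambda)^\nu\le C\mu N^{q\nu}.\tag{6}$$
Since $\Gamma\asymp\bar s/R$, we get $\|\nabla h\|\le\Gamma(1+2\pi)\le C\Gamma\mu\bar s^\nu\le B$.

Take two points $w,w'$ at distance $r$. Their weights satisfy $|\pi-\pi'|\le C\mu(\Gamma r)^\nu$, and
$$\|\nabla h(w)-\nabla h(w')\|\le2\Gamma|\pi-\pi'|+\pi\|\nabla\ell(x)-\nabla\ell(x')\|.\tag{7}$$
For $\mathcal C_q$, we claim that, with $N=N(x)$,
$$\|\nabla\ell(x)-\nabla\ell(x')\|\le C\Gamma(r/N)^\nu.$$
If $Gr>N/2$, this follows from the bound $2\Gamma$. Otherwise, $N(\cdot)$ stays in $[N/2,3N/2]$ on the segment. The Hessian bound then gives $CN^{q-1}(r/N)$, which implies the claim.

Combine the claim with (6) and $N^{q-1}\le\Gamma/G$. The right side of (7) is at most
$$C\mu\Gamma^{1+\nu}r^\nu\le B(r/R)^\nu.$$
For $\mathcal B_\infty$, the last term of (7) is instead at most $\pi\min\{Lr,2G\}\le B\min\{r,1\}$.

(b) The inequality $\phi(s)\ge s$ gives $h_i\ge\ell_i\ge0$. Monotonicity of $\phi$ bounds $\mathcal L(0)$. If $\eta\le0$, then every $\pi_i\ge1$.

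(c) This is the transfer argument of [3]. By continuity, there is $\eta^*$ whose weights $\pi_i^*$ have mean one. By Fenchel's equality, $p_i=\pi_i^*/n$ is the unique maximizer in (1). The differences $\pi_i-\pi_i^*$ all have the same sign, so
$$\|\nabla_x\mathcal L-\nabla\mathcal F\|\le\frac\Gamma n\sum_i|\pi_i-\pi_i^*|=|\partial_\eta\mathcal L|.$$
Thus $\|\nabla\mathcal F\|\le\|\nabla_x\mathcal L\|+|\partial_\eta\mathcal L|\le\sqrt2\,\|\nabla\mathcal L\|$. ∎

## B. Omitted Proofs

### B.1 Proof of Theorem 1

**Upper bounds.** Take $h_i=\lambda e^{\ell_i/\lambda}$, $\mathcal K=\mathbb R^d$, $R\ge1$ and $T\ge R/A$. Lemma 4 applies with
$$B=\max\{2G,\ L+G^2/\lambda\}\,e^{\min\{U,\ \Delta+GR\}/\lambda},\qquad\omega(r)=B\min\{r,1\}.$$
Summing two geometric series gives $M\le7B\sqrt R$. Also, $\omega(\rho)\le BA$.

Let $g=\mathcal L/\lambda\ge1$, so that $\mathcal F=\lambda\log g$ and $\nabla\mathcal F=\nabla\mathcal L/g$. By concavity of the logarithm and (5),
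$$\mathcal F(w_{t+1})-\mathcal F(w_t)\le\frac{\mathcal L(w_{t+1})-\mathcal L(w_t)}{g(w_t)}\le-\rho\|\nabla\mathcal F(w_t)\|+\rho E_t.$$
Sum over $t$, and use $\mathcal F(0)\le\Delta$ and $\mathcal F\ge0$. The output satisfies
$$\mathbb E\|\nabla\mathcal F(x)\|\le\frac\Delta R+161\,BA\sqrt R.\tag{8}$$

For (i), let $u=\lambda\log(1/A)$ and $R=(u-\sqrt u)/G$. The first term of (8) is $(1+o(1))G\Delta/u$. The second is $O(\sqrt u\,e^{-\sqrt u/\lambda})=o(1/u)$.

For (ii), take $R=(e^{U/\lambda}A)^{-2/3}$. If this is less than one, the bound $\|\nabla\mathcal F\|\le G$ suffices.

**Lower bound.** Fix $\gamma\in(0,1/2)$, and take $m,\kappa$ from Lemma 1. In this proof, constants may depend on $\gamma$. Set
$$u=\lambda\log(1/a),\qquad\beta=\min\{\Delta/4,\ L/2,\ \gamma G/2\},\qquad\kappa'=\beta\kappa/3.$$
Note that $u\to\infty$.

*The minority.* Define an even, piecewise linear function of $t$ as follows. It vanishes on $[-r_0,r_0]$. As $|t|$ increases, it rises with slope $(1-\gamma)G$ to height $u-\sqrt u$. It then rises with slope $\gamma\kappa'$ to height $u-4\beta$, and stays constant afterwards.

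Convolve it with a smooth even probability kernel scaled to $[-r_0,r_0]$. For a large enough constant $r_0$, the resulting function $f$ has these properties:

- $f(0)=0$, $\ 0\le f\le u-4\beta$, $\ |f'|\le(1-\gamma)G$ and $|f''|\le L$.
- $f(t)=u-4\beta$ for $|t|\ge R$, where $R=u/((1-\gamma)G)+O(\sqrt u)$.
- At every $t$, either $|f'(t)|\le\gamma\kappa'$ or $f(t)\le u-\sqrt u+C$.

Minority record $i$ has loss $f(t)+\Omega_{z_i}(y)$. Its Hessian is block diagonal, and Lemma 3 shows that it belongs to $\mathcal B_U$.

*The majority.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-R,R]$ and zero outside $[-R-1,R+1]$, with $|\chi'|\le2$. Every majority record has loss
$$b(t)=\Delta-\alpha\int_0^t\chi,\qquad\alpha=\frac\Delta{R+1}.$$
Then $0\le b\le2\Delta$, and $b\in\mathcal B_U$ for large $u$.

*The gradient.* Run a private algorithm on this dataset, and apply the map of Lemma 3 to its output. By Lemma 1, there are $z_1,\dots,z_m$ for which (3) holds with probability at least $1-\gamma$. We show that $\|\nabla\mathcal F\|\ge(1-2\gamma)\alpha$ on this event, for large $u$.

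Lemma 3 gives $\|\nabla_y\mathcal F\|\ge\kappa'W$. We may therefore assume $W<\alpha/\kappa'=o(1)$.

The KL weights are proportional to $e^{\ell_i/\lambda}$. If $|t|\ge R$, then
$$\frac W{1-W}\ge\frac mn\,e^{(u-4\beta-2\Delta)/\lambda}\ge c,$$
which contradicts $W=o(1)$. Hence $|t|<R$, and
$$\partial_t\mathcal F=-(1-W)\alpha+Wf'(t).$$

If $|f'(t)|\le\gamma\kappa'$, then $W|f'(t)|\le\gamma\alpha$. Otherwise,
$$W\le\frac m{n-m}\,e^{(f(t)+4\beta)/\lambda}\le Ce^{-\sqrt u/\lambda}=o(\alpha),$$
and again $W|f'(t)|\le\gamma\alpha$. In both cases, $|\partial_t\mathcal F|\ge(1-2\gamma)\alpha$.

The expected error is therefore at least $(1-o(1))(1-\gamma)^2(1-2\gamma)\,G\Delta/u$. Since $\gamma$ was arbitrary, the lower bound follows. ∎

### B.2 Proof of Theorem 2

**Construction.** Apply Lemma 1 with $\gamma=1/2$, and note that $m/n\le1/5$. Let $s=1+H(a)$, so that $\phi(s)>1/a$. Write $\bar z_i=z_i/\sqrt D$, which lies in the unit ball. For $\beta\le1$ and $R\ge1$, define the minority and majority losses by
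$$\ell_i(t,y)=\beta\big[(1+\|y-t\bar z_i\|^2)^{q/2}-1\big],\qquad b(t)=\beta\log(1+e^{-t/R}).$$
Both are convex and nonnegative, and both are at most $\beta$ at the origin.

Put $r_i=\|y-t\bar z_i\|$ and $N_i=\sqrt{1+r_i^2}$. Differentiation gives
$$\|\nabla\ell_i\|\le\sqrt2\,\beta qN_i^{q-1},\qquad\|\nabla^2\ell_i\|\le2\beta q^2N_i^{q-2},\qquad\beta N_i^q\le1+\ell_i\le N_i^q.$$
Thus $\ell_i$ satisfies the two conditions of $\mathcal C_q$ with constants $\sqrt2\,q\beta^{1/q}$ and $2q^2\beta^{\min\{1,2/q\}}$. For the majority,
$$|b'|\le\beta,\qquad(1+b)\,b''\le\beta(2+|t|/R)e^{-|t|/R}\le2\beta.$$
We can therefore fix a small constant $\beta$, independent of $R$, for which all the losses belong to $\mathcal C_q$.

Now set $R=C_1s^{1/q}$, where the constant $C_1\ge1/\kappa$ is so large that
$$\beta((\kappa R)^q-2)>\lambda(s+4\psi(1/4)).\tag{9}$$

Given the output $(t,y)$ of a private algorithm, let $v=\sqrt D\,y/t$, with $v=0$ if $t=0$. For some input, (3) holds with probability at least $1/2$. Fix an output in this event and any maximizer $p$. It suffices to show that $g=\sum_{i=1}^np_i\nabla\ell_i$ has norm at least $c/R$.

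**The two groups cannot cancel.** Let $Q=\sum_{i\le m}p_i\|\nabla_y\ell_i\|$. The vector $\nabla_y\ell_i$ is a positive multiple of $y-t\bar z_i$, and $|\partial_t\ell_i|\le\|\nabla_y\ell_i\|$.

Suppose $t\ne0$. Let $\zeta\ge\kappa$ be the distance from $y/t$ to the hull of the $\bar z_i$. Let $\mathbf e$ be the unit vector from the nearest point of the hull toward $y/t$. Then
$$\langle\mathbf e,\,y/t-\bar z_i\rangle\ge\zeta,\qquad\|y/t-\bar z_i\|\le\zeta+2.$$
Every $\nabla_y\ell_i$ thus has cosine at least $\kappa/3$ with $\operatorname{sign}(t)\,\mathbf e$, and so $\|g_y\|\ge\kappa Q/3$. If $t=0$, these vectors coincide and $\|g_y\|=Q$.

Since $|g_t|\ge(1-W)|b'(t)|-Q$, we conclude that
$$(1-W)|b'(t)|+Q\le(1+6/\kappa)\|g\|.\tag{10}$$
It remains to bound the left side from below. We use that $\|\nabla_y\ell_i\|=\beta qr_i(1+r_i^2)^{q/2-1}$ is increasing in $r_i$.

**Case $t\le R$.** Here $|b'(t)|\ge\beta/(4R)$ and $b(t)\ge\beta/4$. If $W\le1/2$, the left side of (10) is at least $\beta/(8R)$.

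Suppose $W>1/2$. By Lemma 2(a), a minority record with loss below $b(t)$ has weight at most $1/(n-m)$. Such records have total weight at most $m/(n-m)\le1/4$. The other minority records therefore have total weight at least $1/4$. Their loss is at least $\beta/4$, which forces $r_i\ge c$. Hence $Q\ge c\ge c/R$.

**Case $t>R$.** By (3), every $r_i\ge\kappa R\ge1$. Since $b(t)\le\beta$, condition (9) lets us apply Lemma 2(b). This gives
$$W\ge\min\Big\{\frac12,\ \frac{c\,a\,\phi(s)}s\Big\}\ge\frac cs.$$
Moreover, $\|\nabla_y\ell_i\|\ge\beta(\kappa R)^{q-1}/2$. As $R^q\asymp s$, we obtain $Q\ge cR^{q-1}/s\ge c/R$.

In both cases, (10) gives $\|g\|\ge c/R$. Since $R\asymp(1+H(a))^{1/q}$, the theorem follows. ∎

### B.3 Proof of Theorem 3

**Part (i).** Since $\phi$ is finite, $H(A)\to\infty$ as $A\to0$, and $\phi(H(A))=1/A$. Apply Lemma 5 with $\bar s=H(A)/K$. Then
$$R\asymp H(A)^{1/q},\qquad B=\frac C{AR},\qquad\omega(r)=B(r/R)^\nu.$$

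Let $T$ be the smallest power of two that is at least $A^{-2}$. For small $A$,
$$\Gamma\rho\le C\bar sA^2\le CA\le1.$$
The set $\mathcal Z$ of Lemma 4 is thus contained in the set of Lemma 5(a), and the algorithm is private.

For $\nu\ge1/2$, we have $\omega(\rho)=BT^{-\nu}\le BA$. Also,
$$M=B\sum_j(2^j/T)^{\nu-1/2}.$$
This is at most $CB$ if $\nu>1/2$, and at most $CB\log(1/A)$ if $\nu=1/2$.

By Lemma 5(b), projection onto $\mathcal K$ does not increase $\mathcal L$. Summing (5) and applying Lemma 5(c) gives
$$\mathbb E\|\nabla\mathcal F(x)\|\le\sqrt2\,\Big(\frac{\Delta'}R+20A(B+M)+\omega(\rho)\Big).\tag{11}$$
The right side is at most $C/R$ if $\nu>1/2$, and at most $C\log(1/A)/R$ if $\nu=1/2$.

**Part (ii).** Apply Lemma 5 with $\bar s=H(\tilde a)/K$. Then $R\asymp H(\tilde a)^{1/q}$, $\ B=C/(\tilde aR)$ and $R\le Cn$.

Let $w^\circ=(x^\circ,\eta^\circ)$ minimize the coercive function $\mathcal L(w)+\Delta'\|w\|^2/R^2$ over $\mathbb R^{d+1}$. Lemma 5(b) shows that $\|w^\circ\|\le R$ and $\eta^\circ\ge0$. The first-order condition gives $\|\nabla\mathcal L(w^\circ)\|\le2\Delta'/R$.

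Take a data-independent net $\mathcal N$ of $\{\|w\|\le R,\ \eta\ge0\}$ with mesh $n^{-1/\nu}$ and $\log|\mathcal N|\le Cd\log n$. For either class of losses, Lemma 5(a) shows that some point of the net satisfies
$$\|\nabla\mathcal L(w)\|\le\frac{2\Delta'}R+\frac{2B}n.$$

Run the exponential mechanism with the score $\|\nabla\mathcal L(w)\|$, a choice also used in [18]. This score has sensitivity $2B/n$. Its expected value at the selected point is at most $2\Delta'/R+CB\tilde a\le C/R$. Lemma 5(c) completes the proof. ∎

**The bound quoted in Section 7.** For $\chi^2$ on $\mathcal B_\infty$, choose $\bar s$ in Lemma 5 so that $R=A^{-2/5}$. Then $B=O(R)$, and we may take $\omega(r)=Br/R+B\min\{r,1\}$. With $T$ as in part (i), we have $M=O(B\sqrt R)$ and $\omega(\rho)\le2BA$. Inequality (11) gives error $O(1/R+AR^{3/2})=O(A^{2/5})$.
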